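# The norm-free gradient projection method on approximately consistent split equality and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection method of Vuong, Strodiot and Nguyen uses a Polyak-type stepsize with parameters $\rho_k$ in a compact subinterval of $(0,4)$. It drives the residual of every consistent split problem to zero. We study how far this extends to approximately consistent problems, where the infimum of the residual is zero but need not be attained. For split equality problems in dimension $d$, the residual can grow at most by a factor exponential in $d$, with a base depending only on the condition number and on $\sup_k\rho_k$. Hence it still tends to zero. The exponential dependence on $d$ is unavoidable, and in infinite dimensions the residual can be unbounded with operators of rank four. For the split feasibility version, it can be unbounded already for an isometry from $\mathbb R^2$ into $\mathbb R^3$. These examples exist for every prescribed admissible parameter sequence. Finally, when the split feasibility version is applied with a constant $\rho\in(0,4)$ to unconstrained linear equations, the residual tends to zero for all approximately consistent data if and only if $\rho\ge2$.

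**Keywords:** gradient projection method; split equality problem; split feasibility problem; Polyak stepsize; approximate consistency; lower bounds

**AMS Subject Classifications:** 65K05; 90C25; 47J25

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The *split equality problem* of Moudafi [1] is

$$(SEP)\qquad \text{find } x\in C,\ y\in Q \text{ with } Ax=By.$$

The choice $B=I$ gives the *split feasibility problem* of Censor and Elfving [2],

$$(SFP)\qquad \text{find } x\in C \text{ with } Ax\in Q.$$

Both lead to a problem of the form

$$(P)\qquad \min_{z\in S} f(z)=\tfrac12 r(z)^2,\qquad r(z)=\operatorname{dist}(Gz,D),$$

where $G\neq0$ is a bounded linear operator on a Hilbert space $H$, and $S,D$ are nonempty, closed and convex. For $(SEP)$ one takes $G(x,y)=Ax-By$, $S=C\times Q$ and $D=\{0\}$. For $(SFP)$ one takes $G=A$, $S=C$ and $D=Q$. We call $r$ the *residual* and put $r_*=\inf_S r$.

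Byrne's CQ algorithm [3] is the gradient projection method for $(P)$ with a constant stepsize, whose choice requires an operator norm. López et al. [4] removed this requirement for $(SFP)$ with the following variant of Polyak's stepsize [5]:

$$\lambda_k=\frac{\rho_k f(z_k)}{\|\nabla f(z_k)\|^2},\qquad 0<\rho_k<4. \tag{1}$$

Vuong, Strodiot and Nguyen [6] analysed (1) in a framework that covers both problems, and Dong et al. [7] gave a related rule for $(SEP)$. By [6, Propositions 3.2 and 3.3], if the problem has a solution and $\inf_k\rho_k(4-\rho_k)>0$, then the iterates converge weakly and $r(z_k)\to0$.

Rule (1) uses only the information that $r_*=0$. We call a problem with this property *approximately consistent*. Such a problem need not have a solution. For instance, if $A$ has dense, nonclosed range, then $Ax=b$ is approximately consistent for every $b$, including noisy data outside the range. In finite dimensions, a convex set may approach a subspace without meeting it. With a constant stepsize $\lambda\le\|G\|^{-2}$, the standard estimate $f(z_k)-f(y)\le\|z_0-y\|^2/(2\lambda k)$, $y\in S$, still gives $r(z_k)\to0$. It is natural to ask whether the same holds for (1).

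The classical analysis of Polyak's method, as in Allen et al. [8], gives $\liminf_k r(z_k)=0$. This controls the best iterate, but not the sequence itself. The recent sharp bounds of Zamani and Glineur [9] for the last iterate, and of He et al. [10] for smooth functions, assume that a minimizer exists. We know of no earlier result that settles the question.

In this paper we obtain the following answers. The parameters are prescribed in advance and stay in a compact subinterval of $(0,4)$.

- For $(SEP)$ in dimension $d$, we have $r(z_n)\le(2\kappa)^{cd}r(z_k)$ for all $n\ge k$. Here $\kappa$ is the condition number of $G$, and $c$ depends only on $\sup_k\rho_k$. So approximate consistency suffices for $r(z_k)\to0$.
- For a suitable fixed $\kappa$, growth exponential in $d$ does occur. In infinite dimensions, the residual of an approximately consistent problem can be unbounded, even when $G$ has rank four.
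- For the $(SFP)$ version, approximate consistency is insufficient already with $C=\mathbb R^2$ and $Q\subset\mathbb R^3$. The residual can exceed any prescribed sequence infinitely often.
- For the $(SFP)$ version with $C=H_1$, $Q=\{b\}$ and $\rho_k\equiv\rho$, approximate consistency always suffices if and only if $\rho\ge2$. Thus Polyak's classical range $(0,2)$ fails, and the longer steps admitted in [4,6] succeed.

Three earlier ideas enter the proofs. Beretta et al. [11] bound a number of subgradient iterates by the dimension, using Fejér monotonicity with respect to auxiliary points. Section 3 uses a count of this kind. Building an example from prescribed iterates and a Gram matrix is familiar from performance estimation [12]. The monotone quantity in Section 6 goes back to Akaike [13] for $\rho=2$. See [14] for Hilbert spaces and [15] for relaxed steps.

Section 2 recalls the algorithm and a basic inequality. Sections 3 and 4 contain the upper and lower bounds for $(SEP)$. Section 5 treats $(SFP)$, Section 6 treats linear equations, and Section 7 concludes.

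## 2. Preliminaries

Recall that a point $u\in S$ equals $P_Sx$ exactly when $\langle x-u,y-u\rangle\le0$ for all $y\in S$. If $S$ is the closed convex hull of a set, it is enough to test the points of that set.

The function $r$ is convex and $\nabla f(z)=G^*(I-P_D)Gz$. The method of [6] is the following.

**ALGORITHM 1**

**Step 1.** Choose $z_0\in S$ and put $k=0$.

**Step 2.** Stop if $\nabla f(z_k)=0$.

**Step 3.** With $\lambda_k$ given by (1), put $z_{k+1}=P_S(z_k-\lambda_k\nabla f(z_k))$.

**Step 4.** Increase $k$ by one and return to Step 2.

As in [6], its two specializations are called Algorithms 1-SEP and 1-SFP. If the algorithm stops, then $z_k$ minimizes $f$, so we consider only infinite runs. We write $r_k=r(z_k)$ and $\theta_k=\rho_k/2$. The parameter condition of [6] is equivalent to

$$\text{(C3)}\qquad 0<\underline\theta\le\theta_k\le\bar\theta<2\quad\text{for all }k.$$

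Since $\|\nabla f\|\le\|G\|\,r$, we have

$$\lambda_k=\frac{\theta_kr_k^2}{\|\nabla f(z_k)\|^2}\ge\frac{\underline\theta}{\|G\|^2}. \tag{2}$$

The next lemma is standard; compare [5,8].

**LEMMA 2.1** *Under Condition (C3), every $y\in S$ satisfies*

$$\|z_{k+1}-y\|^2\le\|z_k-y\|^2-\lambda_kr_k\big[(2-\theta_k)r_k-2r(y)\big]. \tag{3}$$

*Moreover, $\liminf_k r_k\le 2r_*/(2-\bar\theta)$.*

*Proof* Convexity of $r$ gives $\langle\nabla f(z_k),z_k-y\rangle\ge r_k(r_k-r(y))$. Expanding $\|z_k-\lambda_k\nabla f(z_k)-y\|^2$ and using the nonexpansiveness of $P_S$ yields (3). If the last claim failed, then for some $y\in S$ the bracket in (3) would eventually exceed a positive constant. By (2), $\|z_k-y\|^2$ would then tend to $-\infty$. □

## 3. An upper bound in finite dimensions

We begin with a geometric lemma.

**LEMMA 3.1** *Let $0<\eta<1$, and let $p$ be an integer with $(1+\eta)^{p-2}\ge16/\eta^2$. Suppose that distinct points $y_1,\dots,y_m\in\mathbb R^d$ satisfy*

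$$\|y_l-y_i\|^2+\eta\|y_l-y_j\|^2\le\|y_j-y_i\|^2\qquad(i<j<l). \tag{4}$$

*Then $m\le6pd$.*

*Proof* Assume $m\ge2$, and note that $p\ge3$. Put

$$u_j=y_j-y_m,\qquad \Delta_j=\|y_{j+1}-y_j\|,\qquad T_j=\Delta_j^2+\dots+\Delta_{m-1}^2 .$$

Summing (4) with $l=j+1$ over $j>i$ gives $\eta T_{i+1}\le\Delta_i^2$. Hence $T_i\ge(1+\eta)T_{i+1}$. Applying (4) to $(j-1,j,m)$, we obtain for $i+2\le j<m$

$$\eta\|u_j\|^2\le\Delta_{j-1}^2\le T_{j-1}\le\eta^{-1}(1+\eta)^{-(j-i-2)}\Delta_i^2. \tag{5}$$

Let $n=\lfloor(m-2)/p\rfloor$. For $s=1,\dots,n$, the triangle inequality provides $j_s\in\{sp,sp+1\}$ with $\|u_{j_s}\|\ge\Delta_{sp}/2>0$. By (5) and the choice of $p$,

$$\|u_{j_t}\|\le2^{s-t}\|u_{j_s}\|\qquad(s<t).$$

On the other hand, (4) with $l=m$ implies $\langle u_i,u_j\rangle\le\frac12\|u_j\|^2$ for $i<j<m$. So the unit vectors $\xi_s=u_{j_s}/\|u_{j_s}\|$ satisfy

$$\langle\xi_s,\xi_t\rangle\le2^{-|s-t|-1}\qquad(s\ne t).$$

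It follows that $\|\sum\alpha_s\xi_s\|^2\le2\sum\alpha_s^2$ when all $\alpha_s\ge0$. Separating positive and negative coefficients gives $\|\sum\alpha_s\xi_s\|^2\le4\sum\alpha_s^2$ in general.

The Gram matrix of the $\xi_s$ therefore has trace $n$, rank at most $d$, and eigenvalues at most $4$. Thus $n\le4d$, and $m<(4d+1)p+2\le6pd$. □

When $H$ is finite-dimensional, we write $\kappa=\|G\|/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest positive singular value of $G$. The following theorem needs no consistency assumption.

**THEOREM 3.2** *Let $\dim H=d<\infty$ and $D=\{0\}$, and assume (C3). There is a constant $c$, depending only on $\bar\theta$, such that*

(a) *$r_n\le(2\kappa)^{cd}\,r_k$ whenever $n\ge k$;*

(b) *$\displaystyle\limsup_k r_k\le\frac{2(2\kappa)^{cd}}{2-\bar\theta}\,r_*$.*

*Proof* We have $\|\nabla f(z_j)\|\ge\sigma_{\min}r_j$. Therefore

$$\|z_{j+1}-z_j\|\le\lambda_j\|\nabla f(z_j)\|\le 2r_j/\sigma_{\min},$$

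and so

$$r_{j+1}\le3\kappa r_j. \tag{6}$$

Put $\eta=(2-\bar\theta)/4$ and fix $k\le n$. Starting from $n_1=n$, let $n_{s+1}$ be the largest $j\in[k,n_s)$ with $r_j\le\eta r_{n_s}$. Continue while such an index exists, and let $n_m$ be the last one obtained. By induction on $s$,

$$r_h\ge r_{n_s}\qquad(n_s\le h\le n). \tag{7}$$

Maximality and (6) give $r_{n_{s+1}}\ge\eta r_{n_s}/(3\kappa)$. Also $r_k>\eta r_{n_m}$. Hence $r_n\le(3\kappa/\eta)^m r_k$, and it remains to bound $m$.

Let $y_1,\dots,y_m$ be the selected iterates in chronological order. They are distinct because their residuals are. For $i<j<l$, the point $y=(1-\eta)y_i+\eta y_j$ lies in $S$ and satisfies $r(y)\le2\eta r(y_j)$. By (7), the bracket in (3) is nonnegative at every step between $y_j$ and $y_l$. Consequently $\|y_l-y\|\le\|y_j-y\|$, which expands to

$$(1-\eta)\|y_l-y_i\|^2+\eta\|y_l-y_j\|^2\le(1-\eta)\|y_j-y_i\|^2.$$

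This implies (4). Lemma 3.1 gives $m\le6pd$, with $p$ depending only on $\bar\theta$, and (a) follows. Statement (b) follows from (a) and Lemma 2.1. □

Taking $r_*=0$ gives the following consequence.

**PROPOSITION 3.3** *Suppose that $H_1$ and $H_2$ are finite-dimensional, that $(SEP)$ is approximately consistent, and that (C3) holds. Then the iterates of Algorithm 1-SEP satisfy $Ax_k-By_k\to0$.*

## 4. A lower bound with an operator of rank four

We now show that the dimension cannot be removed from these results. For a Hilbert space $V$ and numbers $\varepsilon,L>0$, let

$$H=\mathbb R\times\mathbb R^2\times\mathbb R\times V,\qquad G(a,b,c,v)=(\sqrt\varepsilon\,a,\ b,\ \sqrt L\,c),\qquad D=\{0\}.$$

**THEOREM 4.1** *Let $\{\rho_k\}$ satisfy (C3). There are $\varepsilon,L>0$ and $q>1$, depending only on $\underline\theta$, with the following properties.*

(a) *For $V=\ell^2$, there are a closed convex set $S$ and $z_0\in S$ such that $r_*=0$ and $\limsup_k r_k=\infty$.*

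(b) *For every $m\ge1$ and $V=\mathbb R^{4m+1}$, there are a polytope $S$ containing a zero of $G$, a point $z_0\in S$ and an index $n$ such that $r_n\ge\frac12q^{m-1}r_0$.*

We shall prescribe the iterates and take their closed convex hull as $S$. Most of the time the coordinate $b$ oscillates, while $v$ drifts a long way inside $\ker G$. These drifts allow iterates with very different residuals to lie on the boundary of one convex set. The next lemma constructs them.

Partition $\{0,1,2,\dots\}$ into consecutive finite intervals, called *blocks*. A block $I$ has length $n_I$ and a scale $s_I>0$. It is assigned a later block $I^+$ and possibly an earlier block $I^-$, called its *guards*. We write $J\to I$ when $I$ is a guard of $J$. An index is *remote* from $I$ if it comes after $I^+$ or before $I^-$.

**LEMMA 4.2** *Let $0<\delta\le1\le F$. There is $K=K(\delta,F)>1$ with the following property. Suppose that*

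$$s_J\le2s_I\ \text{ whenever }J\to I,\qquad \sum_{J\to I}n_J\le\frac{n_I}{K}\ \text{ for every }I. \tag{8}$$

*Then there are $v_{-1},v_0,v_1,\ldots\in\ell^2$ such that, for each block $I$ and $k\in I$, the numbers $\Psi_{kj}=\langle v_k-v_{k-1},v_j-v_k\rangle$ satisfy*

(i) *$\Psi_{kj}=0$ if $j\in I$ and $j-k$ is even;*

(ii) *$\Psi_{kj}\ge-\delta s_I^2$ for all $j\ge0$;*

(iii) *$\Psi_{kj}\ge Fs_I^2$ if $j$ is remote from $I$.*

*Proof* Put $\beta^2=\delta/7$. We first construct vectors $X_I,Y_I$ with

$$\|X_I\|^2=(2n_I-1)\beta^2s_I^2,\qquad \|Y_I\|^2=\beta^2s_I^2,\qquad \langle X_I,X_{I^\pm}\rangle=\pm8Fn_Is_I^2,$$

all other pairs being orthogonal. By (8), two blocks cannot guard each other, so these requirements do not conflict.

The required Gram matrix of the normalized $X_I$ has the form $\mathrm{Id}+N+N^*$. Here $N_{JI}=0$ unless $J\to I$, in which case

$$|N_{JI}|\le16F\beta^{-2}\sqrt{n_J/n_I}.$$

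Each row of $N$ has at most two nonzero entries. Hence (8) gives $\|N\|^2\le2(16F\beta^{-2})^2/K$. Choose $K$ so large that $\|N\|\le\frac12$ and $32F/K\le\beta^2$. The matrix is then positive semidefinite, and the rescaled columns of its square root provide the $X_I$. We take the $Y_I$ in an orthogonal copy of $\ell^2$.

Set $v_{-1}=0$. If $k$ is the $i$th element of $I$, put $\omega=1-1/n_I$ and

$$v_k-v_{k-1}=\omega^{i-1}Z_k,\qquad Z_k=\frac{X_I}{n_I}+(-1)^i(1+\omega)Y_I,$$

with $0^0=1$. We have $\frac13\le\omega^{i-1}\le1$ and $\omega^{n_I}\le\frac12$. The first $i$ increments in $I$ add up to

$$(1-\omega^i)X_I+\big((-\omega)^i-1\big)Y_I. \tag{9}$$

In case (i), formula (9) shows that $v_j-v_k$ is a multiple of $X_I-(-1)^iY_I$. This vector is orthogonal to $Z_k$, because $\|X_I\|^2/n_I=(1+\omega)\|Y_I\|^2$.

For general $j$, formula (9) gives

$$v_j-v_k=\operatorname{sign}(j-k)\sum_J(\xi_JX_J+\zeta_JY_J),\qquad 0\le\xi_J\le1,\quad|\zeta_J|\le2.$$

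The sum runs over the blocks from that of $k$ to that of $j$, and $\xi_J\ge\frac12$ for the blocks strictly between them. Three kinds of blocks contribute to $\langle Z_k,v_j-v_k\rangle$.

- The block $I$ contributes at least $-6\beta^2s_I^2$.
- The blocks $J\to I$ together contribute at least $-32Fs_I^2/K\ge-\beta^2s_I^2$.
- A guard $J$ of $I$ that occurs in the sum contributes $8F\xi_Js_I^2\ge0$.

This proves (ii). If $j$ is remote, a guard contributes at least $4Fs_I^2$. Then $\Psi_{kj}\ge\frac13(4F-\delta)s_I^2\ge Fs_I^2$, which is (iii). □

*Proof of Theorem 4.1*

**(1) Model points.** Put $\varepsilon=\underline\theta/32<1/16$. Let $E$ consist of four distinct unit vectors of $\mathbb R^2$ at mutual distances at most $1/16$. For $e\in E$, define the *model points*

$$w^\pm(e)=\Big(\frac1\varepsilon,\ \pm e\Big),\qquad w^0(e)=\Big(\frac1\varepsilon-\frac14,\ \frac e2\Big).$$

A gradient step acts on $(a,b)$ by $T_\lambda(a,b)=((1-\lambda\varepsilon)a,(1-\lambda)b)$. The *normal* of a move from $\tilde w$ to $w$ with stepsize $\lambda$ is $p=T_\lambda\tilde w-w$. We use two kinds of moves.

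A *long move* has $\lambda\in[8,4/\varepsilon]$. It goes from $w^\mp(e)$ to $w^\pm(e)$, or from $w^0(e)$ to $w^-(e)$. The respective normals are

$$\big(-\lambda,\ \pm(\lambda-2)e\big)\qquad\text{and}\qquad\Big(-\lambda\big(1-\tfrac\varepsilon4\big)-\tfrac14,\ -\tfrac{\lambda-3}2\,e\Big).$$

So a long move ending at $w=w^\pm(e)$ has $p=\alpha(-1,\pm\mu e)$ with $1\le\alpha\le5/\varepsilon$. Here $\mu\in[\frac34,1]$ for the sign $+$, and $\mu\in[\frac14,1]$ for the sign $-$. For $e'\in E$ and $h=\langle e,e'\rangle\in(0,1]$,

$$\alpha^{-1}\langle p,w'-w\rangle=\begin{cases}-\mu(1-h),& w'=w^\pm(e'),\\ -\mu(1+h),& w'=w^\mp(e'),\\ \frac14-\mu(1\mp h/2),& w'=w^0(e').\end{cases}$$

These numbers are negative whenever $w'\ne w$.

A *short move* has $\lambda=\frac12$ and goes from $q^{\pm1}w^+(\tilde e)$ to $w=w^0(e)$, where $e,\tilde e\in E$. For $q=1$ its normal is $p=(-\frac14,\frac12(\tilde e-e))$, and then

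$$\langle p,w^\pm(e')-w\rangle\le-\tfrac1{16}+\tfrac1{32}\cdot\tfrac32<0.$$

For $q=1$, both kinds of normals also satisfy $\langle p,w'\rangle<-3$ at every model point $w'$.

By compactness and continuity, we can therefore fix $q\in(1,2)$ and $0<\delta\le1\le F$ with the following properties. For every move, with endpoint $w$ and normal $p$, and every model point $w'$,

$$\langle p,w'\rangle\le-1,\qquad-\langle p,w\rangle\le F-1. \tag{10}$$

Moreover,

$$\langle p,tw'-w\rangle\le-2\delta \tag{11}$$

in each of the following cases:

- $t\ge1/q$, $w'\ne w$, and $w,w'$ are not both of the form $w^0(\cdot)$;
- $t\ge q$ and $w'=w$.

Indeed, by (10) the left side of (11) decreases with $t$. The first case thus follows by continuity at $t=1/q$, for $q$ close to $1$. The second holds once $2\delta\le q-1$. We set $L=48/(\varepsilon\delta)$.

**(2) Stages.** Let $\ell_1,\ell_2,\dots$ be the walk with unit steps

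$$0\nearrow1\searrow-1\nearrow2\searrow-2\nearrow3\searrow\cdots.$$

Stage $\sigma$ has level $\ell_\sigma$ and scale $s_\sigma=q^{\ell_\sigma}$. We assign to it one of the four vectors $e_\sigma\in E$, according to the parity of $\ell_\sigma$ and the sign of $\ell_{\sigma+1}-\ell_\sigma$.

Let $\Omega_\sigma$ be the maximal interval of stages containing $\sigma$ on which the level is at least $\ell_\sigma$. It is finite. Let $\sigma^+$ be the stage just after it, and $\sigma^-$ the stage just before it, if there is one. These stages have level $\ell_\sigma-1$. We claim that

$$\tau\in\Omega_\sigma\cup\{\sigma^\pm\},\quad\tau\ne\sigma,\quad e_\tau=e_\sigma\quad\Longrightarrow\quad\ell_\tau>\ell_\sigma. \tag{12}$$

Parity excludes $\tau=\sigma^\pm$. It remains to see that two stages with the same level and the same next step are separated by a lower stage. This is clear if the next step is downward. If it is upward, the stages lie on different ascents, and the later ascent starts strictly below the earlier one. This proves (12).

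Stage $\sigma$ consists of two consecutive blocks of scale $s_\sigma$. The first is a single index $k$, to which we attach $w_k=w^0(e_\sigma)$. The second, its *main block*, has even length $n_\sigma$ and carries the points

$$w_k=w^-(e_\sigma),\ w^+(e_\sigma),\ \dots,\ w^-(e_\sigma),\ w^+(e_\sigma).$$

A single-index block is guarded by the adjacent main blocks. The main block of $\sigma$ is guarded by the main blocks of $\sigma^\pm$.

If $\sigma=\tau^+$ or $\sigma=\tau^-$, then $\Omega_\tau\subsetneq\Omega_\sigma$. By recursion on $|\Omega_\sigma|$, we can therefore choose even lengths with

$$n_\sigma\ge K\Big(2+\sum_{\tau:\ \sigma\in\{\tau^+,\tau^-\}}n_\tau\Big).$$

Then (8) holds. Let $\{v_k\}$ be given by Lemma 4.2.

**(3) Stepsizes.** For $k$ in stage $\sigma$, we set

$$z_k=(s_\sigma w_k,\ c_k,\ v_k),\qquad c_k=s_\sigma\gamma_k/L,\qquad|\gamma_k|\le\Gamma:=\sqrt{8/\varepsilon},$$

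with $\gamma_k$ still to be chosen. Writing $w_k=(a,b)$, the stepsize (2) at $z_k$ is $\lambda_k(\gamma_k)$, where

$$\lambda_k(\gamma)=\theta_k\,\frac{\varepsilon a^2+\|b\|^2+\gamma^2/L}{\varepsilon^2a^2+\|b\|^2+\gamma^2}.$$

For $|\gamma|\le\Gamma$, the numerator of the fraction lies in $[3/(4\varepsilon),2/\varepsilon]$. In particular,

$$\frac{3s_\sigma^2}{4\varepsilon}\le r(z_k)^2\le\frac{2s_\sigma^2}{\varepsilon}. \tag{13}$$

Also $1\le\varepsilon^2a^2+\|b\|^2\le2$. Thus $\lambda_k(\gamma)\in[8,4/\varepsilon]$ for $|\gamma|\le1$, while $\lambda_k(\Gamma)\le\frac12$.

At the last index of each stage, choose $\gamma_k\in[0,\Gamma]$ with $\lambda_k(\gamma_k)=\frac12$. Going backward through the stage, choose $\gamma_k\in[-1,1]$ with

$$\big(1-L\lambda_k(\gamma_k)\big)\gamma_k=\gamma_{k+1}. \tag{14}$$

This is possible because the left side is odd and continuous in $\gamma_k$, with modulus at least $8L-1\ge\Gamma$ at $\gamma_k=1$. After division by the scale, every move inside a stage is now a long move, and every move into a new stage is a short move.

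**(4) Projections.** Let $S$ be the closed convex hull of $\{z_k\}$. Fix $k\ge1$, let $\sigma$ be its stage, and put $s=s_\sigma$. Then

$$z_{k-1}-\lambda_{k-1}\nabla f(z_{k-1})-z_k=(sp,\ \pi,\ v_{k-1}-v_k),$$

where $p$ is the normal of a move ending at $w_k$, and $\pi=(1-L\lambda_{k-1})c_{k-1}-c_k$. Let $j\ge0$ be an index of scale $ts$. To show that $z_k$ is the required projection, we must prove

$$s^2\langle p,tw_j-w_k\rangle+\pi(c_j-c_k)\le\Psi_{kj}. \tag{15}$$

If $k$ is in a main block, then $\pi=0$ by (14). Otherwise $\lambda_{k-1}=\frac12$ and $|\pi|\le2\Gamma s$. In both cases,

$$|\pi(c_j-c_k)|\le\frac{2\Gamma^2}{L}(1+t)s^2=\frac\delta3(1+t)s^2. \tag{16}$$

The case $j=k$ is trivial, and three cases remain.

*The index $j$ is remote from the block of $k$.* By (10) and (16), the left side of (15) is at most $Fs^2$. So (15) follows from Lemma 4.2(iii).

*The index $j$ is not remote, and $k$ forms a single-index block.* Then $j$ lies in an adjacent main block, and $1/q\le t\le2$. By (11) and (16), the left side is at most $-\delta s^2$. So Lemma 4.2(ii) applies.

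*The index $j$ is not remote, and $k$ lies in a main block.* The stage $\tau$ of $j$ belongs to $\Omega_\sigma\cup\{\sigma^\pm\}$, so $t\ge1/q$. If $w_j\ne w_k$, use (11) and Lemma 4.2(ii). If $w_j=w_k$ and $\tau\ne\sigma$, then $t\ge q$ by (12), and the same two facts apply. If $w_j=w_k$ and $\tau=\sigma$, both sides of (15) vanish by Lemma 4.2(i).

Hence $\{z_k\}$ is generated by Algorithm 1. The levels are unbounded above and below, so (13) gives $r_*=0$ and $\limsup_k r_k=\infty$. This proves (a).

**(5) Finite-dimensional examples.** Take $m$ consecutive stages on one ascent, occupying the indices $k_1,\dots,k_2$. The blocks depend on the parameters only through $\underline\theta$. We may therefore carry out part (3) with $\rho_0,\rho_1,\dots$ placed at the indices $k_1,k_1+1,\dots$.

Choose $j$ remote from all the blocks of these stages, and put $z^*=(0,0,0,v_j)$. The first case above, with $t=0$ and with $c_j$ replaced by $0$, proves the projection inequality for $z^*$. So $z_{k_1},\dots,z_{k_2}$ is a run of Algorithm 1 on $\operatorname{conv}\{z_{k_1},\dots,z_{k_2},z^*\}$, and $Gz^*=0$.

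After translation by $-v_{k_1}$, the last components lie in the span of $v_j-v_{k_1}$ and $4m$ vectors $X_I,Y_I$. Finally, (13) gives $r(z_{k_2})\ge\frac12q^{m-1}r(z_{k_1})$. □

The example transfers to both split problems.

**PROPOSITION 4.3** *For every $\{\rho_k\}$ satisfying (C3), there are approximately consistent instances of $(SEP)$ and $(SFP)$, with operators of rank four, on which Algorithms 1-SEP and 1-SFP have unbounded residuals from a suitable starting point.*

*Proof* Take $A=G$ and $C=S$ from Theorem 4.1(a). For $(SFP)$, let $Q=\{0\}$. For $(SEP)$, let $B=A$, $Q=-C$ and $(x_0,y_0)=(z_0,-z_0)$. At $(z_k,-z_k)$ the residual vector is $2Gz_k$ and the stepsize is $\lambda_k/2$. By induction, $(x_k,y_k)=(z_k,-z_k)$ for all $k$. □

*Remark 1* When $A=B$, the stepsize interval of Dong et al. [7] coincides with that of [6]. So the example also applies to their rule.

## 5. The split feasibility problem in the plane

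Proposition 3.3 has no analogue for Algorithm 1-SFP.

**THEOREM 5.1** *Let $\{\rho_k\}$ satisfy (C3), and let $\{M_k\}$ be any positive sequence. Let $C=\mathbb R^2$ and $Ax=(x,0)\in\mathbb R^3$. There is a closed convex set $Q\subset\mathbb R^3$ such that $(SFP)$ is approximately consistent and Algorithm 1-SFP, started at $0$, satisfies $r_k\ge M_k$ for infinitely many $k$.*

*Proof* Choose $\chi\in(\frac12,1)$ with $\chi^5>\max\{1-\underline\theta/2,\ \bar\theta-1\}$, and put $\mu=\sqrt{(1-\chi)/2}$.

**(1) Reduction to affine functions.** Suppose that $\mathcal F$ is a family of affine functions on $\mathbb R^2$ with $0<\|\nabla g\|\le1$. Suppose also that points $x_k$ and functions $g_k\in\mathcal F$ satisfy $g_k(x_k)>0$ and

$$x_{k+1}=x_k-\theta_k\frac{g_k(x_k)}{\|\nabla g_k\|^2}\nabla g_k,\qquad g(x_k)\le\chi g_k(x_k)\quad(g\in\mathcal F,\ g\ne g_k). \tag{17}$$

Let $Q=\{(x,h): h\ge\mu g(x)\text{ for all }g\in\mathcal F\}$. The projection of $(x_k,0)$ onto the half-space defined by $g_k$ is

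$$(x_k-\mu h_k\nabla g_k,\ h_k),\qquad h_k=\frac{\mu g_k(x_k)}{1+\mu^2\|\nabla g_k\|^2}.$$

This point lies in $Q$, because for $g\neq g_k$

$$\mu g(x_k-\mu h_k\nabla g_k)\le\big(\chi(1+\mu^2)+\mu^2\big)h_k\le h_k.$$

It therefore equals $P_QAx_k$. Hence $\nabla f(x_k)=\mu h_k\nabla g_k$ and $r_k^2=\mu h_kg_k(x_k)$. It follows that the recursion in (17) is Algorithm 1-SFP, and that

$$\tfrac\mu2\,g_k(x_k)\le r_k\le\mu\,g_k(x_k). \tag{18}$$

**(2) Construction of the family.** Write $x=(\xi,\zeta)$. The family consists of the two functions $\pm\zeta-1$, whose maximum is $\tau(x)=|\zeta|-1$, and of functions $\varphi_0,\varphi_1,\dots$ added one per round.

At the start of round $n$ we have points $x_0,\dots,x_{k_n}$ and a number $\eta_n\in(0,1]$ such that:

- for $k<k_n$, (17) holds for the functions defined so far, and $\chi g_k(x_k)>\eta_n$;
- all functions defined so far are at most $\chi\eta_n$ at $x_{k_n}$.

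We begin with $k_0=0$, $x_0=0$ and $\eta_0=1$. In round $n$, put

$$g_{k_n}(x)=\varphi_n(x)=\eta_n\Big(1-\frac{\langle(1,1),x-x_{k_n}\rangle}{2R_n}\Big),$$

so that $x_{k_n+1}=x_{k_n}+\theta_{k_n}R_n(1,1)$. Take $R_n\ge1$ so large that

(i) $\varphi_n(x_k)\le\chi g_k(x_k)$ for $k<k_n$;

(ii) $\tau(x_{k_n+1})>\max\{1,\ 2M_{k_n+1}/\mu\}$;

(iii) $\varphi_i\le\max\{\chi^5\eta_n,\chi\tau\}$ on the vertical line through $x_{k_n+1}$, for all $i\le n$.

Condition (i) can be met because $\varphi_n\to\eta_n$ pointwise as $R_n\to\infty$, and (ii) is clear. As $R_n$ grows, the line in (iii) moves arbitrarily far to the right, so that $\varphi_i\le\tau/2$ on it for $i<n$. On the same line,

$$\varphi_n\le\eta_n\Big(1-\frac{\underline\theta}2+\frac{\tau+1+\|x_{k_n}\|}{2R_n}\Big).$$

For large $R_n$, this is at most $\chi^5\eta_n$ where $\tau\le1$, and at most $\chi\tau$ where $\tau\ge1$. So (iii) can be met as well.

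From $x_{k_n+1}$, provisionally continue the recursion with the larger of the functions $\pm\zeta-1$, as long as $\tau>0$. These steps are vertical and satisfy

$$\tau(x_{k+1})\le|1-\theta_k|\,\tau(x_k)\le\chi^4\tau(x_k).$$

Thus at most one of the resulting values of $\tau$ lies in $(\chi^5\eta_n,\chi\eta_n]$. We can therefore choose $\eta_{n+1}\in\{\chi^2\eta_n,\chi^4\eta_n\}$ so that none lies in $(\chi\eta_{n+1},\eta_{n+1}/\chi]$. End the round at the first index $k_{n+1}>k_n$ with $\tau(x_{k_{n+1}})\le\chi\eta_{n+1}$.

For $k_n<k<k_{n+1}$ we have $\chi g_k(x_k)=\chi\tau(x_k)>\eta_{n+1}$. Since $\chi^5\eta_n\le\chi\eta_{n+1}$, conditions (i) and (iii) give both induction hypotheses for round $n+1$.

Finally, (18) yields $r_{k_n}\le\mu\eta_n\to0$, so $r_*=0$. Together with (ii), it also yields $r_{k_n+1}\ge M_{k_n+1}$. □

*Remark 2* The same instance can be treated by Algorithm 1-SEP with $B=I$. Proposition 3.3 then gives $\operatorname{dist}(Ax_k,Q)\le\|Ax_k-y_k\|\to0$. So the two specializations of Algorithm 1, which have the same guarantees in [6], can behave differently on one problem.

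## 6. A threshold for linear equations

In this section $C=H_1$ and $Q=\{b\}$. Approximate consistency then means that $b$ lies in the closure of the range of $A$. With $N=AA^*$ and $\theta=\rho/2$, the vectors $w_k=Ax_k-b$ of Algorithm 1-SFP satisfy

$$w_{k+1}=(I-\lambda_kN)w_k,\qquad\lambda_k\langle Nw_k,w_k\rangle=\theta\|w_k\|^2,\qquad r_k=\|w_k\|. \tag{19}$$

**THEOREM 6.1** *Let $\rho_k\equiv\rho\in(0,4)$.*

(a) *If $\rho\ge2$, then $r_k\to0$ for every approximately consistent equation $Ax=b$ and every starting point.*

(b) *If $\rho<2$, then for every positive sequence $\{M_k\}$ there are a compact diagonal operator $A$ on $\ell^2$ with dense range and a vector $b$ such that, starting at $0$, we have $r_k\ge M_k$ for infinitely many $k$.*

*Proof* (a) We first show that the stepsizes are bounded. Put

$$u_k=\frac{w_k}{r_k},\qquad t_k=\frac1{\lambda_k},\qquad\beta_k=\frac{t_kr_{k+1}}{r_k},\qquad E_k=\beta_k^2+(\theta-1)t_k^2>0.$$

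By (19), $Nu_k=t_ku_k-\beta_ku_{k+1}$ and $\beta_k\langle u_k,u_{k+1}\rangle=(1-\theta)t_k$. Using the symmetry of $N$, and then $\theta\ge1$, we find

$$E_k=-\beta_k\langle Nu_k,u_{k+1}\rangle=(\theta-1)t_kt_{k+1}+\beta_k\beta_{k+1}\langle u_k,u_{k+2}\rangle\le\sqrt{E_kE_{k+1}}.$$

So $\{E_k\}$ is nondecreasing. The Cauchy–Schwarz inequality for the form $\langle N\cdot,\cdot\rangle$ now gives

$$E_0\le E_k\le E_k^2/\beta_k^2=\langle Nu_k,u_{k+1}\rangle^2\le\theta t_k\|N\|.$$

Hence $\theta/\|N\|\le\lambda_k\le\Lambda:=\theta\|N\|/E_0$.

Split $w_k=w_k'+w_k''$ according to the spectral subspaces of $N$ for $[0,1/\Lambda]$ and $(1/\Lambda,\infty)$. Approximate consistency gives $w_0\perp\ker N$. For $0<t\le1/\Lambda$, we have $0\le1-\lambda_kt\le1-\theta t/\|N\|$. So $w_k'\to0$ by dominated convergence.

Let $\Phi_k=\langle N^{-1}w_k'',w_k''\rangle$, with the inverse taken on the second subspace. By (19),

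$$\Phi_{k+1}=\Phi_k-2\lambda_k\|w_k''\|^2+\lambda_k^2\langle Nw_k'',w_k''\rangle\le\Phi_k-(2-\theta)\lambda_k\|w_k''\|^2+\theta\Lambda\|w_k'\|^2.$$

Since $\Phi_k/\Lambda\le\|w_k''\|^2\le\|N\|\Phi_k$, we get $\Phi_{k+1}\le(1-c)\Phi_k+o(1)$ for some $c\in(0,1)$. Thus $w_k''\to0$, and (a) follows.

(b) Now $\theta<1$. Put $\gamma=1/(1-\theta)>1$. We construct $N=\operatorname{diag}(t_0,t_1,\dots)$ and $w_0$ so that $\lambda_k=1/t_k$ for every $k$.

**(1) A backward step.** Let the $t_j$ be distinct and positive, and let $w_{k+1}$ have finite support in $\{j>k\}$. Define $w_k(j)=0$ for $j<k$ and $w_k(j)=w_{k+1}(j)/(1-t_j/t_k)$ for $j>k$. Define $w_k(k)\ge0$ by

$$(1-\theta)\,w_k(k)^2=\sum_{j>k}\frac{\theta-t_j/t_k}{(1-t_j/t_k)^2}\,w_{k+1}(j)^2, \tag{20}$$

provided that the right side is nonnegative. Then (19) holds with $\lambda_k=1/t_k$, and

$$\|w_k\|^2=\gamma\sum_{j>k}\frac{w_{k+1}(j)^2}{1-t_j/t_k}. \tag{21}$$

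**(2) The eigenvalues.** Put $k_1=0$. Given $k_n$, choose an integer $m_n\ge1$ with $\gamma^{m_n-2n}\ge M_{k_n+1}^2$, and set $k_{n+1}=k_n+m_n+1$. Starting from $t_1=1$, require that

$$t_{k_n+1},\ t_{k_n+2},\ \dots,\ t_{k_n+m_n},\ t_{k_n},\ t_{k_{n+1}+1}$$

be a geometric progression with a ratio $\varepsilon_n\in(0,\min\{\theta,\frac12\})$, to be fixed below.

Start from any unit vector $w_{k_{n+1}}$ with finite support in $\{j\ge k_{n+1}\}$, and go backward. For $k_n<k<k_{n+1}$, all the ratios in (20) are at most $\varepsilon_n$. These $m_n$ steps are therefore possible, and (21) gives

$$\gamma^{m_n}\le\|w_{k_n+1}\|^2\le(2\gamma)^{m_n}.$$

Now consider $k=k_n$. The coordinates $k_n<j<k_{n+1}$ have $t_j/t_k\ge1/\varepsilon_n$. The coordinates $j\ge k_{n+1}$ have $t_j/t_k\le\varepsilon_n$, and so far they have been multiplied by factors in $[1,(1-\varepsilon_n)^{-m_n}]$. As $\varepsilon_n\to0$, the right side of (20) therefore tends to $\theta$, and that of (21) tends to $\gamma$. Both limits are uniform in the starting vector and in the later parameters.

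Fix $\varepsilon_n$ so small that this step is always possible and that

$$\gamma^{1/2}\le\|w_{k_n}\|^2\le\gamma^2,\qquad(1-\varepsilon_n)^{-2k_{n+1}}\le2.$$

**(3) Passage to the limit.** For each $\nu$, start at time $k_{\nu+1}$ from the basis vector with that index. Go back to time $0$ and normalize so that $\|w_0\|=1$. For $n\le\nu$, part (2) gives $\gamma^{-2n}\le\|w_{k_{n+1}}\|^2\le\gamma^{-n/2}$. Also $t_j/t_i\le\varepsilon_n$ whenever $i<k_{n+1}\le j$. Consequently,

$$\|w_{k_n+1}\|\ge M_{k_n+1},\qquad\sum_{j\ge k_{n+1}}w_0(j)^2\le2\gamma^{-n/2}. \tag{22}$$

For $n>\nu$ the last sum is zero. The initial vectors thus form a relatively compact set in $\ell^2$. Let $w_0$ be a limit point as $\nu\to\infty$.

The stepsizes $1/t_k$ do not depend on $\nu$, so (19) and (22) pass to the limit. By (22), no $w_k$ vanishes. Since $t_k>0$ and $t_k\to0$, the choices $A=N^{1/2}$ and $b=-w_0$ prove (b). □

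## 7. Conclusions

Under Condition (C3), the residual convergence proved in [6] extends to approximately consistent split equality problems in finite dimensions. For a suitable fixed condition number, the logarithm of the worst growth factor of the residual is of order exactly $d$. The extension fails in infinite dimensions, even for operators of rank four, and it fails in the plane for Algorithm 1-SFP. For unconstrained linear equations and a constant parameter, it holds for Algorithm 1-SFP exactly when $2\le\rho<4$.

We have not determined the best base of the exponential in Theorem 3.2, nor the smallest rank and condition number for which Theorem 4.1(a) holds.
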